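# Approximation Schemes for Lexicographic Inference in Factorial Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the lexicographic rule that best explains a set of preference judgments is NP-hard. The randomized algorithm of Kohli, Boughanmi, and Kohli (2019) guarantees, in expectation, half the optimal number of correctly predicted comparisons. We show that the problem has polynomial-time approximation schemes when the questions come from a factorial experiment, with no assumption about the answers. Each question shows a fixed number of alternatives, and the questions either exhaust the design or are a random sample of sufficiently large polynomial size. First, for any numbers of attributes and levels, we obtain the performance ratio $1-\epsilon$ for paired comparisons, rankings, and choices. Second, we bring the number of *errors* within a factor $1+\epsilon$ of its minimum, apart from a small additive term when the questions are sampled. This stronger guarantee holds for choice experiments with minimal overlap, and for random pairs with a bounded number of levels per attribute. It extends the approximation scheme for ranking a tournament from one attribute to arbitrarily many.

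**Keywords:** lexicographic rules • conjoint analysis • factorial designs • linear ordering • approximation schemes • local search

## 1. Introduction

A firm that wants to know how shoppers screen laptops will often run a conjoint experiment. Software assembles products by drawing a brand, a price, a screen size, and so on. It shows a few products at a time and records the respondent's choice. Some respondents appear to answer lexicographically: they look for one attribute level and consult another only if the first does not settle the matter. Their answers are seldom perfectly consistent, and the analyst knows little about how the inconsistencies arise. The analyst does, however, control the questions. We show that this control is enough to find a nearly optimal lexicographic rule in polynomial time.

In the *lexicographic inference* problem, one orders the attribute levels so that the resulting rule reverses as few observed preferences as possible. Kohli and Jedidi (2007) and Yee et al. (2007) gave a greedy heuristic, and the latter also gave an exponential-time dynamic program. Kohli et al. (2019) showed that the problem contains the linear ordering problem. They proposed a randomized algorithm whose expected number of nonreversals is at least half the optimum. Under the unique games conjecture, no larger constant is attainable on arbitrary instances, even with one attribute (Guruswami et al. 2011).

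That hardness result lets an adversary select both the questions and the answers. We leave the answers to the adversary, who may inspect the whole questionnaire first, and take the questions from a factorial design. Let there be $n$ levels in total and $N$ questions, each showing a fixed number $k$ of alternatives. We prove the following for every fixed $\epsilon>0$.

(1) For every factorial design, a polynomial-time algorithm obtains at least $1-\epsilon$ times the optimal number of nonreversals. The guarantee holds for complete experiments, and with high probability for $N\ge n^C$ random questions, where $C$ depends on $k$ and $\epsilon$. The numbers of attributes and of levels per attribute may both grow.

(2) If the best rule errs on very few questions, a rule can satisfy (1) and still make many times more errors. For a class that we call regular designs, a local search algorithm makes at most $1+\epsilon$ times the minimum number of errors on a complete experiment. With $N\ge(n/\delta)^C$ random questions, with high probability it makes at most $\delta N$ further errors. The class includes all choice experiments with minimal overlap, and random pairs of profiles with a bounded number of levels per attribute. The number of attributes is unrestricted.

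The main step in (2) is a structural property of the problem. Suppose a rule has a small error rate $\alpha$ and cannot be improved by moving one level. Then it has an initial segment, deciding a constant fraction of the questions, whose levels can be placed first at a cost of only $O(\alpha^{5/4})$ relative to the optimum. These costs have a small sum when the property is applied repeatedly.

The degrees of our polynomials are large. The results concern what can be computed in polynomial time, and we do not offer the algorithms as software for short questionnaires.

### 1.1. Organization of the Paper

Section 2 reviews related work. Section 3 formulates the problem and states the two theorems. Sections 4 and 5 describe the algorithms. Section 6 considers the dependence of the running time on $\epsilon$, and Section 7 concludes. Proofs are in Appendix A.

## 2. Background

### 2.1. Lexicographic Inference

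The dynamic program of Yee et al. (2007) uses the fact that the comparisons left undecided by an initial segment of a rule depend only on the set of levels in that segment. We use the same fact. For the related problem with binary cues, Schmitt and Martignon (2006) showed that the minimum number of errors has no constant-factor approximation unless P = NP.

Kohli et al. (2019) draw a random rule from a model fitted by maximum likelihood. Their method is not an approximation scheme, even for complete experiments. Take one attribute with $2m+1$ levels on a circle, each preferred to the next $m$. The fitted utilities are equal, so a random rule predicts half the comparisons in expectation, while the natural order predicts nearly three quarters.

We do not use their statement that the likelihood problem is convex. For a pair differing on two attributes, the term $\ln[(e^{v_1}+e^{v_2})/(e^{v_1}+\dots+e^{v_4})]$ is bounded and nonconstant in $v_1$, and therefore is not concave.

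### 2.2. Dense Ordering Problems

Dense ordering problems with a bounded number of elements per constraint have additive approximation schemes (Frieze and Kannan 1999, Arora et al. 2002). For tournaments, the number of errors can be approximated multiplicatively. We use this result as a subroutine. Karpinski and Schudy (2011, Theorem 5 and Section 4) also state it and discuss its derandomization.

**Lemma 1** (Kenyon-Mathieu and Schudy 2007). *Fix $b,\epsilon>0$. Suppose placing $u$ before $v$ costs $w_{uv}\ge0$, where $b\le w_{uv}+w_{vu}\le1$ for all $u\ne v$. An ordering whose total cost is at most $1+\epsilon$ times the minimum can be found in deterministic polynomial time.*

Karpinski and Schudy (2011) extended Lemma 1 to "weakly fragile" constraints of bounded size. A lexicographic constraint can involve arbitrarily many levels, and exchanging its least important levels usually changes nothing, so their theorem does not apply. Even for one attribute and $k\ge3$, Perez (2012) noted that choice constraints are not weakly fragile, and gave a 5-approximation. Theorem 2 improves this factor to $1+\epsilon$.

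We borrow three ideas from this literature. They are cutting a locally optimal order (Kenyon-Mathieu and Schudy 2007), representing higher-order constraints locally by a tournament (Karpinski and Schudy 2011), and splitting at a pivot (Ailon et al. 2008).

### 2.3. Learning with Arbitrary Errors

Polynomial regression gives additive guarantees for threshold functions under product distributions (Kalai et al. 2008, Blais et al. 2010). It returns a polynomial threshold function, which gives no ordering of the levels. Diakonikolas et al. (2021) obtained additive and multiplicative schemes that return a halfspace under Gaussian inputs, and Tikhonov and Vasilyan (2026) gave proper learners for functions of several Gaussian halfspaces. Section 4 uses the idea of retaining a few influential directions. This idea appears in Diakonikolas et al. (2021) and in the tensor method of Fernandez de la Vega et al. (2005).

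## 3. Formulation and Main Results

### 3.1. Factorial Experiments

Let $L_1,\dots,L_t$ be the disjoint sets of levels of $t$ attributes. Write $L$ for their union, $n_l=|L_l|\ge2$, and $n=|L|$. A *sequence* $s$ is any ordering of $L$. It prefers one alternative to another if the first level belonging to exactly one of them belongs to the former.

A *menu* of $k\ge2$ alternatives is a vector $\omega=(\omega_1,\dots,\omega_t)$, where $\omega_l\in L_l^k$ lists their levels on attribute $l$. If all $k$ alternatives share a level, its identity affects no sequence, and we record only $\omega_l=*$.

A *factorial design* is a distribution of menus under which the $\omega_l$ are independent and the law of each $\omega_l$ is invariant under permutations of $L_l$. Equivalently, each attribute draws an *overlap pattern*, which partitions the alternatives into groups, and assigns distinct, uniformly random levels to the groups. The pattern probabilities are rational and are part of the input.

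Drawing $k$ independent uniform profiles is one example. Another is *minimal overlap*, a standard design criterion (Huber and Zwerina 1996). Here it means that $n_l\ge k$ and the alternatives always have distinct levels.

Answers belong to a fixed finite set $Y$, such as the $k$ possible choices or the $k!$ rankings. A fixed cost function assigns a number in $[0,1]$ to each answer and each predicted weak order of the alternatives. Given $N$ menus with answers, let $q(s)$ be the total cost of sequence $s$, and let $q^*=\min_s q(s)$.

The data are *complete* if the empirical distribution of their menus equals the design. For example, suppose all pairs of profiles are compared equally often. These data become complete when each comparison is listed in both orders and identical pairs are added at zero cost.

### 3.2. Two Approximation Schemes

**Theorem 1.** *Fix $k$, $Y$, the cost function, and $\epsilon>0$. There are a constant $C$ and a deterministic polynomial-time algorithm that, given a factorial design and data, returns a sequence $s$ with the following properties.*

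*(a) If $N\ge n^C$ menus are drawn independently from the design, then with probability at least $1-2^{-n}$,*
$$q(s)\le q^*+\epsilon N$$
*for every assignment of answers to these menus.*

*(b) If the data are complete, the inequality always holds.*

Suppose each answer is broken into a fixed number of paired comparisons, and let its cost be the fraction that are reversed. A uniformly random sequence reverses each comparison with probability at most $1/2$. Hence $N-q^*\ge N/2$, and Theorem 1 with $\epsilon/2$ gives the following.

**Corollary 1.** *Under the conditions of Theorem 1, the maximum number of nonreversals can be approximated with performance ratio $1-\epsilon$ in polynomial time, for paired comparisons, rankings, or choices.*

For $0<\lambda\le1$, call a factorial design *$\lambda$-regular* if every attribute is of one of two types:

- *Minimal overlap:* $\omega_l$ always consists of $k$ distinct levels.
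- *Coarse:* $\omega_l$ is either $*$ or consists of $k$ distinct levels, and each $k$-tuple of distinct levels has probability at least $\lambda$.

Designs with minimal overlap are $1$-regular, whatever the numbers of levels. Independent uniform pairs are $\lambda$-regular if $n_l\le\lambda^{-1/2}$ for all $l$.

In the next theorem, an answer is a choice. The cost $q(s)$ counts the menus on which $s$ strictly prefers some alternative to the chosen one. For $k=2$, this is the number of reversals.

**Theorem 2.** *Fix $k$, $\lambda$, and $\epsilon>0$. There are a constant $C$ and a deterministic algorithm that, given a $\lambda$-regular design and choice data, returns a sequence $s$ with the following properties.*

*(a) Let $0<\delta<1$. If $N\ge(n/\delta)^C$ menus are drawn independently from the design, then with probability at least $1-2^{-n}$,*
$$q(s)\le(1+\epsilon)q^*+\delta N$$
*for every assignment of answers. The running time is polynomial in the input size and $1/\delta$.*

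*(b) If the data are complete, then $q(s)\le(1+\epsilon)q^*$, and the running time is polynomial in the input size.*

### 3.3. Response Models

A *response model* is any joint distribution of a menu and an answer whose menu marginal is the design. Let $\mathrm{err}(s)$ be the expected cost of $s$ under such a model, and let $\mathrm{opt}$ be its minimum.

A *statistic* is the expectation of a function $g(\omega,y)\in[0,1]$. Our algorithms use the data only to estimate statistics within an additive tolerance $\xi$. Complete data define a response model for which the empirical averages are exact. The next lemma handles sampled menus. Blanc et al. (2022) use a related duality argument for adaptively corrupted samples.

**Lemma 2.** *Let $\mathcal G$ be a finite family of functions $g(\omega,y)\in[0,1]$, and let $0<\xi<1$. Draw $N\ge C'|Y|\xi^{-4}(n+\ln|\mathcal G|)$ independent menus, where $C'$ is a sufficiently large absolute constant. With probability at least $1-2^{-n}$, for every assignment of answers there is a response model under which the expectation of each $g\in\mathcal G$ is within $\xi$ of its empirical average.*

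## 4. Additive Approximation for All Factorial Designs

We first replace a sequence by a bounded number of importance classes. A *labeling* is a map $\chi:L\to\{1,\dots,M\}$. For alternatives $i\ne h$ in a menu, let $m_{ih}$ be the smallest label of a level that belongs to $i$ but not to $h$. Set $m_{ih}=M+1$ if the two are identical.

A menu is *unresolved* if $m_{ih}=m_{hi}\le M$ for some $i\neq h$. On every other menu, all sequences that list the levels by nondecreasing label make the same predictions: they prefer $i$ to $h$ exactly when $m_{ih}<m_{hi}$. Let $U(\chi)$ be the expected cost of these predictions, with cost one charged on unresolved menus. Every such sequence has $\mathrm{err}(s)\le U(\chi)$.

**Lemma 3.** *For every integer $\nu\ge1$, some labeling with $M=k^2\nu^3$ satisfies $U(\chi)\le\mathrm{opt}+3k^2/\nu$.*

There are still $M^n$ labelings. However, $U(\chi)$ is a linear combination of the probabilities
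$$\Pr(y=y_0,\ m_{ih}\ge\mu_{ih}\text{ for all }i\ne h),\tag{1}$$
where $y_0\in Y$ and $\mu_{ih}\in\{1,\dots,M+1\}$. The condition on $m$ is a conjunction of separate conditions on the attributes. We use this to show that a bounded number of sums over attributes nearly determines (1). Dynamic programming then finds representatives for the attainable values of these sums.

**Lemma 4.** *Fix $k$, $Y$, $M$, and $0<\tau<1$. From statistics of tolerance $n^{-O(1)}$, one can compute in polynomial time a list of labelings with the following property. For every labeling, some member of the list matches all its probabilities (1) within $3\tau$.*

Evaluating one sequence for each listed labeling gives the additive scheme.

**Lemma 5.** *Fix $k$, $Y$, the cost function, and $\epsilon>0$. For every factorial design and response model, a sequence with $\mathrm{err}(s)\le\mathrm{opt}+\epsilon$ can be computed in polynomial time from statistics of tolerance $n^{-O(1)}$.*

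## 5. Multiplicative Approximation for Regular Designs

### 5.1. Residual Problems

Fix a $\lambda$-regular design and a response model for choices. Let $D$ be the set of levels appearing in the attributes with $\omega_l\ne*$. Each level in $D$ belongs to exactly one alternative, its *owner*.

Write $F_s(X)$ for the first level of a set $X$ in $s$, with a dummy value if $X$ is empty. Sequence $s$ chooses the owner of $F_s(D)$. We say that $D$ *hits* a set if it intersects that set, and otherwise that it *misses* the set. Define
$$p_j=\Pr(j\in D),\qquad p(B)=\sum_{j\in B}p_j,\qquad S(H)=\Pr(D\text{ misses }H).$$

If $S(H)>0$, conditioning on missing $H$ gives a *residual problem* on $L\setminus H$. Its design is again $\lambda$-regular, because attributes stay independent and the surviving tuples become more likely. We denote its error function and optimum by $\mathrm{err}_H$ and $\mathrm{opt}_H$.

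A coarse attribute with fewer than $k$ remaining levels is always $*$. Its levels have $p_j=0$ and affect no prediction, and we disregard them throughout.

### 5.2. Blocks and Cuts

Fix $0<\eta\le\min\{1/50,\lambda/4\}$. For an ordering $\sigma$ of a set $B$, let $W_B(\sigma)$ be the probability that $D$ hits $B$ and the owner of $F_\sigma(D\cap B)$ is not chosen. When $p(B)$ is small, minimizing $W_B$ is close to a tournament problem.

**Lemma 6.** *Suppose $p(B)\le2\eta$. From statistics of tolerance $\xi\le1/(100n^2)$, one can compute in polynomial time an ordering $\sigma$ with*
$$W_B(\sigma)\le(1+50\eta)\min W_B+O(n^2\xi).$$

The difficulty is to decide which levels belong in the first block. The next lemma shows that a locally optimal sequence supplies this information.

**Lemma 7.** *There are constants $\theta_0,C_0>0$, depending only on $k$ and $\eta$, for which the following holds. Suppose $0<\alpha=\mathrm{err}(s)\le\theta_0$, and moving one level of $s$ never reduces its error by more than $\kappa$. Then $s$ has a possibly empty prefix $B$, followed by a level $j_0$, such that*

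*(a) $p(B)\le2\eta$ and $p(B)+p_{j_0}\ge\eta$; and*

*(b) some sequence that begins with an ordering of $B$, followed by $j_0$, has error at most $\mathrm{opt}+C_0\alpha^{5/4}+n\kappa$.*

### 5.3. The Algorithm

Assume $\epsilon<1/6$. Set $\eta=\min\{\epsilon/50,\lambda/4\}$ and $\kappa=\delta/(n+1)^2$. Choose a constant $0<\theta\le\theta_0$ such that
$$\frac{2C_0\theta^{1/4}}{1-\exp(-\eta/4k)}\le\epsilon.\tag{2}$$

**Algorithm 1** (Local Search with Three Neighborhoods)

1. Start with any sequence $s$.
2. Form every candidate obtained by moving one level of $s$.
3. **For** each prefix $H$ of $s$ with $S(H)\ge\delta$, **do**
   - For each segment $B$ immediately after $H$ with residual mass $p(B)\le2\eta$, form a candidate by reordering $B$ with Lemma 6 in the residual problem.
   - Form a candidate by reordering $L\setminus H$ with Lemma 5 in the residual problem, using accuracy $\epsilon\theta$.
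4. If a candidate reduces the estimated error by more than $\kappa/2$, adopt it and go to step 2. Otherwise return $s$.

The algorithm does not need to locate the cuts in Lemma 7, since it examines every segment they could produce.

## 6. Dependence on the Accuracy

With one attribute and $k=2$, complete data include the NP-hard problem of ranking a tournament (Alon 2006). Thus, unless P = NP, the running times in Theorems 1(b) and 2(b) cannot also be polynomial in $1/\epsilon$. For sampled menus, there is evidence that even the exponent must depend on $\epsilon$.

**Theorem 3.** *Consider reversals on independent uniform pairs with binary attributes. Suppose the guarantee of Theorem 1(a) can be obtained whenever $N\ge f(\epsilon)n^C$, in time $f(\epsilon)(nN)^C$, for an absolute constant $C$. Then parities of $d$ out of $n$ variables can be learned from uniform examples with noise rate $1/4$ in time $f'(d)n^{O(1)}$, for some function $f'$.*

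Known algorithms for sparse parities with noise have exponents that grow linearly with $d$ (see Valiant 2015).

## 7. Conclusion

In a complete or sufficiently large factorial experiment, the best lexicographic rule can be approximated arbitrarily well in polynomial time, whatever process produced the answers. In regular designs, this is true of the number of errors as well as the number of correct predictions, up to a small additive term for sampled menus.

Two limitations remain. First, Theorem 2 does not cover attributes that have unboundedly many levels and can also be tied, or menus in which only some alternatives share a level. For these designs we have proved only Theorem 1. Second, neither theorem covers an arbitrary fixed fractional factorial plan, such as the one in the application of Kohli et al. (2019). It would be useful to know which small deterministic plans admit similar guarantees.

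## Appendix A. Proofs of Theorems and Lemmas

Singular vectors, square roots, and logarithms are computed to polynomially many bits, and the rounding errors are absorbed in the tolerances. In residual problems, $n$ continues to denote the original number of levels.

**Proof of Lemma 2.** Write $\hat E$ for the empirical average, and let $g^+(\omega)=\max_y g(\omega,y)$. Put $K=\lceil16|Y|/\xi^2\rceil$. By Hoeffding's inequality, except with probability $(2|\mathcal G|)^K\exp(-N\xi^2/8)\le2^{-n}$, every average $\tilde g$ of $K$ members of $\pm\mathcal G$ satisfies
$$\hat E\tilde g^+\le E\tilde g^++\xi/2.$$
This event depends only on the menus. Assume it occurs.

Let $g$ be any convex combination of $\pm\mathcal G$, and form $\tilde g$ by sampling $K$ terms from that combination. At each menu, the mean of $|g^+-\tilde g^+|$ is at most $\sqrt{|Y|/K}\le\xi/4$. Therefore, for all answers,
$$\hat Eg\le\hat Eg^+\le Eg^++\xi.$$
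Now $Eg^+$ is the maximum of $Eg$ over the compact convex set of response models. By the minimax theorem, a single model satisfies $\hat Eg-Eg\le\xi$ for all $g\in\pm\mathcal G$. □

**Proof of Lemma 3.** Let $s$ be optimal. Weight each level by the probability that it decides some pair in the menu under $s$. The total weight is at most $\binom k2$. Greedily cut $s$ into at most $k^2\nu^2$ consecutive buckets, each of which is a singleton or has weight at most $\nu^{-2}$.

Within a bucket, divide the levels of each attribute into $\nu$ consecutive groups whose sizes differ by at most one. Label the levels first by bucket and then by group.

Fix two alternatives, and let $X$ be their symmetric difference. The sets $X\cap L_l$ are independent, and each is empty or a uniform pair of levels. If $X\neq\emptyset$, let $Q$ be the first bucket it meets. The deciding level has the unique smallest label in $X$ unless one of the following occurs.

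(i) *The set $X\cap Q$ consists of two levels in the same group of one attribute.* Given the bucket and attribute, the two levels are uniform among the $b$ levels of $Q\cap L_l$. They share a group with probability at most $(\lceil b/\nu\rceil-1)/(b-1)\le1/\nu$.

(ii) *The set $X\cap Q$ contains levels of two attributes.* For a bucket that is not a singleton, let $u$ be the probability that $X$ misses all earlier buckets. Let $v\le\nu^{-2}$ be the probability that this bucket is the first one met. Attributes remain independent when the earlier buckets are missed, so the bucket contributes at most $u(v/u)^2$. This is at most $v/\nu$ if $u\ge1/\nu$. The buckets with $u<1/\nu$ contribute at most $1/\nu$ in total.

The failure probability is thus at most $3/\nu$ for each pair of alternatives. When no pair fails, the menu is resolved and the predictions agree with $s$. □

**Proof of Lemma 4.** We use two tools.

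*Tool A.* Let $T$ be a $d$-linear form on a Euclidean space, with Hilbert–Schmidt norm $\|T\|$. Given $\gamma>0$, one can compute an orthogonal projection $\Pi$ of rank at most $d/\gamma^2$ such that, for vectors of norm at most $R$,
$$|T(x_1,\dots,x_d)-T(x'_1,\dots,x'_d)|\le\|T\|R^{d-1}\sum_i\big(\|\Pi(x_i-x'_i)\|+\gamma\|x_i-x'_i\|\big).$$
To do so, flatten $T$ along each argument and project onto the span of all singular vectors with singular value above $\gamma\|T\|$. The inequality follows by changing one argument at a time.

*Tool B.* Suppose one option is to be selected from each of at most $n$ lists. Each option carries a vector of bounded dimension with bounded entries. In time polynomial in $n$, the list sizes, and $1/\zeta$, one can compute a family of selections that matches every attainable vector sum within $\zeta$ in each coordinate. To do so, round the entries down to multiples of $\zeta/n$, process the lists in turn, and retain one selection for each rounded partial sum. Integer coordinates are matched exactly if $\zeta<1$.

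We describe the construction for one pair $(y_0,\mu)$. There are boundedly many such pairs, and we handle them together by including all their coordinates in each use of Tool B.

*Step 1: A few sums determine the probability.* Let $f(\omega)=\Pr(y=y_0\mid\omega)$. Let $g_l(\omega_l)$ indicate that $\chi(\omega_{li})\ge\mu_{ih}$ whenever $\omega_{li}\ne\omega_{lh}$. Then (1) equals $E[f\prod_l g_l]$. Put $a_l=Eg_l$ and $A=\prod_l a_l$. Primes will refer to a second labeling.

Let $\mathcal H$ be the direct sum over $l$ of the spaces of mean-zero functions of $\omega_l$, with their $L^2$ norms. If $A\ge\tau/2$, define $u\in\mathcal H$ by $u_l=g_l/a_l-1$. Then
$$\|u\|^2\le\prod_l(1+\|u_l\|^2)=1/A\le R^2,\qquad\text{where }R=\sqrt{2/\tau}.$$
Expanding the product gives
$$E\Big[f\prod_l g_l\Big]=A\sum_{d\ge0}T_d(u,\dots,u),\qquad T_d(x^1,\dots,x^d)=\sum_{l_1<\dots<l_d}E\big[f\,x^1_{l_1}\cdots x^d_{l_d}\big].$$
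Products over different sets of attributes are orthogonal. Hence $\|T_d\|\le1$ and $|T_d(u,\dots,u)|\le R^d/\sqrt{d!}$. Choose a constant $d_0$ so that the terms with $d>d_0$ sum to at most $\tau$ in absolute value.

For a set $I$ of $d\le d_0$ attributes, estimate $E[f\mid\omega_I=z]$ as follows. Divide the estimate of $\Pr(y=y_0,\omega_I=z)$ by the known $\Pr(\omega_I=z)$, and clip the result to $[0,1]$. The error is at most $\min\{1,\xi/\Pr(\omega_I=z)\}$, so its mean square is at most $\xi n^{kd}$. By Bessel's inequality, the resulting forms satisfy $\|\hat T_d-T_d\|^2\le\xi n^{(k+1)d}$. We may therefore assume $\|\hat T_d-T_d\|\le\gamma$ for any chosen constant $\gamma>0$.

Apply Tool A to $\hat T_1,\dots,\hat T_{d_0}$, with $\gamma$ sufficiently small in terms of $\tau$. Let $\mathcal V$ be an orthonormal basis of the sum of the ranges of the projections. Its size is bounded. For a sufficiently small constant $0<\zeta<\ln2$, we obtain the following implication:

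(∗) If $A\ge\tau$, $|\ln A-\ln A'|\le\zeta$, and $|\langle v,u-u'\rangle|\le\zeta$ for all $v\in\mathcal V$, then the two values of (1) differ by at most $3\tau$.

Indeed, the two tails contribute at most $2\tau$. The other terms contribute $O_\tau(\gamma+\zeta+\zeta\sqrt{|\mathcal V|})\le\tau$.

*Step 2: A list for each attribute.* Fix $l$, a vector $v\in\mathcal V$, and an overlap pattern $P$ of positive probability with $b\ge2$ groups. Given $P$, the groups receive distinct uniform levels $z_1,\dots,z_b$. We have $g_l=\prod_i\phi_i(z_i)$, where $\phi_i$ indicates that a label is at least a threshold determined by $P$ and $\mu$.

The law of $(z_1,\dots,z_b)$ has density at most $k^k$ with respect to independent uniform levels. Therefore $E[v_l\prod_i\phi_i(z_i)\mid P]$ is a $b$-linear form in the $\phi_i$ with norm at most $(k^kE[v_l^2\mid P])^{1/2}$. Here functions on $L_l$ carry the uniform $L^2$ norm. If two labelings use each label equally often on $L_l$, then $a_l=a'_l$ and
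$$\|\phi_i-\phi'_i\|^2\le2\Pr(g_l=0\mid P).$$

Apply Tool A to each of these forms with a constant $\gamma'$. The label counts and the coordinates of $\Pi\phi_i$ are sums of bounded contributions from individual levels. Tool B therefore gives a polynomial list $\mathcal L_l$ that matches any labeling of $L_l$ exactly in its counts, and with $\|\Pi(\phi_i-\phi_i')\|\le\gamma'/n$.

The pattern with one group has $g_l=g_l'=1$. Averaging over patterns and using the Cauchy–Schwarz inequality gives
$$|E[v_l(g_l-g'_l)]|\le O_k(\gamma')\,\|v_l\|\big(\sqrt{1-a_l}+1/n\big).$$

Make this replacement on every attribute. It preserves $A$. If $A\ge\tau$, then $a_l\ge\tau$ and $\sum_l(1-a_l)\le\ln(1/\tau)$. Another use of Cauchy–Schwarz gives
$$|\langle v,u-u'\rangle|\le O_k(\gamma')\,\tau^{-1}\big(\sqrt{\ln(1/\tau)}+1\big)\le\zeta/2$$
for a small enough constant $\gamma'$.

*Step 3: Combining the attributes.* Apply Tool B to $\mathcal L_1,\dots,\mathcal L_t$ with precision $\zeta/2$. The first coordinate is $\min\{-\ln a_l,\ln(4/\tau)\}$. The others are $\langle v_l,u_l\rangle$ for $v\in\mathcal V$, replaced by zero when $a_l<\tau/4$.

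If $A\ge\tau$, the first coordinate of the matching selection sums to less than $\ln(4/\tau)$. No truncation then occurs, and (∗) applies to the original labeling and this selection. If $A<\tau$, the matching selection has $A'\le2\tau$, so both values of (1) lie in $[0,2\tau]$. □

**Proof of Lemma 5.** Choose $\nu\ge9k^2/\epsilon$ in Lemma 3. The cost defining $U$ is a function of $y$ and the array $m$. Every function on the finite grid of such arrays is a linear combination of the indicators $1[m\ge\mu]$. Thus $U$ is a fixed linear combination of the probabilities (1).

For a small enough constant $\tau$, the list in Lemma 4 contains a labeling with $U\le\mathrm{opt}+2\epsilon/3$. For each listed labeling, sort the levels by label and estimate the error of the resulting sequence within $\epsilon/6$. Return the sequence with the smallest estimate. □

**Proof of Theorem 1.** Every statistic that Lemma 5 can request is the error of a sequence or a probability $\Pr(y=y_0,\omega_I=z)$ with $|I|$ bounded. These form a family with $\ln|\mathcal G|=O(n\log n)$, fixed before the data are drawn. Run Lemma 5 with accuracy $\epsilon/2$ on the empirical averages, taking $\xi\le\epsilon/4$. Lemma 2 supplies a response model for (a), and complete data supply one for (b). In both cases,
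$$q(s)/N\le\mathrm{opt}+\epsilon/2+\xi\le q^*/N+\epsilon.\qquad□$$

**Facts about regular designs.** A level with $0<p_j<\lambda$ belongs to a minimal-overlap attribute, so $p_j=k/n_l$. Call such a level *light*. We use four facts.

(F1) Given $D$, two distinct levels in $D$ have different owners with probability at least $1/2$. The probability is $1$ within an attribute and $1-1/k$ across attributes. Two sequences that choose different alternatives cannot both be correct, so
$$\Pr(F_s(D)\ne F_{s'}(D))\le2\big(\mathrm{err}(s)+\mathrm{err}(s')\big).$$

(F2) $S(X)\le\exp(-p(X)/k)$. Indeed, alternative 1 owns a level of $X\cap L_l$ with probability $p(X\cap L_l)/k$, independently over $l$.

(F3) If $X$ and $X'$ are disjoint, then
$$\Pr(D\text{ hits both})\ge\Pr(D\text{ hits }X)\Pr(D\text{ hits }X')/k^2.$$
To see this, consider the events that alternative 1 owns a level of $X\cap L_l$ and that alternative 2 owns a level of $X'\cap L_l$. With $\pi=\Pr(\omega_l\ne*)$, their joint probability is $\pi|X\cap L_l||X'\cap L_l|/(n_l(n_l-1))$. This is at least the product of their probabilities. Taking complements and multiplying over $l$ shows that the two unions over attributes are also nonnegatively correlated. By symmetry among the alternatives, each union has at least $1/k$ times the corresponding hitting probability.

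(F4) Conditional on any specified other levels being in $D$, a light level $j$ is in $D$ with probability at most $p_j$. Two light levels satisfy $\Pr(j,j'\in D)\ge p_jp_{j'}/2$. Both statements follow from sampling without replacement.

**Proof of Lemma 6.** All levels of $B$ are light. Write $W_B=W_1+W_2+W_3$ according to whether $|D\cap B|$ is one, two, or at least three. The term $W_1$ does not depend on the ordering, and
$$W_2(\sigma)=\sum_{j\text{ before }j'}w_{jj'},\qquad w_{jj'}=\Pr\big(D\cap B=\{j,j'\},\text{ the owner of }j\text{ is not chosen}\big).$$
By (F4), $\Pr(D\cap B=\{j,j'\})$ lies between $p_jp_{j'}/4$ and $p_jp_{j'}$. By (F1),
$$p_jp_{j'}/8\le w_{jj'}+w_{j'j}\le2p_jp_{j'}.\tag{3}$$

Replace level $j$ by $r_j=\lceil np_j\rceil\le2np_j$ copies. Between copies of $j$ and $j'$, use the cost $w_{jj'}/(r_jr_{j'})$. Between copies of one level, charge zero for a fixed order and $1/n^2$ for its reverse. All pair sums lie in $[1/(32n^2),2/n^2]$, so Lemma 1 applies after scaling.

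The optimum of this instance is at most $\min W_2$. Conversely, given an ordering of the copies, choose one copy of each level at random. The expected value of $W_2$ is at most the cost of that ordering, and conditional expectations make the choice deterministic. We thus find $\sigma$ with $W_2(\sigma)\le(1+\eta)\min W_2$.

Let $\sigma^*$ minimize $W_B$. A menu contributes differently to $W_3(\sigma)$ and $W_3(\sigma^*)$ only if it contains a pair that they order differently, together with a third level of $B$. Summing over such pairs and using (F4) and (3),
$$W_3(\sigma)-W_3(\sigma^*)\le2\eta\sum p_jp_{j'}\le16\eta\big(W_2(\sigma)+W_2(\sigma^*)\big).$$
Hence $W_B(\sigma)-W_B(\sigma^*)\le49\eta W_2(\sigma^*)$.

Finally, since $p_j\ge2/n$, replacing the weights by nonnegative estimates changes the pair sums by a factor of at most two. It changes $W_2$ by at most $n^2\xi$, which gives the additive term. □

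The proof of Lemma 7 needs two more lemmas. Let $\Delta(G,G')$ be the probability that $D$ hits exactly one of $G$ and $G'$. The first lemma aligns the prefixes of two similar sequences.

**Lemma A.1.** *Let $\gamma\ge k\Pr(F_s(D)\ne F_{s'}(D))^{1/2}$.*

*(a) For all prefixes $G$ of $s$ and $G'$ of $s'$, we have $S(G\cup G')\ge\min\{S(G),S(G')\}-\gamma$.*

*(b) For every prefix $G$ of $s$, some prefix $G'$ of $s'$ has $\Delta(G,G')\le2\gamma$.*

**Proof.** Put $a=S(G\cap G')-S(G)$ and $b=S(G\cap G')-S(G')$. Then
$$\Pr(\text{hit }G,\text{ miss }G')\le a,\qquad\Pr(\text{hit }G',\text{ miss }G)\le b.$$
If $D$ misses $G\cap G'$ and hits both $G\setminus G'$ and $G'\setminus G$, its first levels in $s$ and $s'$ differ. Applying (F3) in the residual problem for $G\cap G'$ gives $ab\le\gamma^2$. This inequality is trivial if $S(G\cap G')=0$. Thus $\min\{a,b\}\le\gamma$, which proves (a).

For (b), take the shortest $G'$ with $a\le\gamma$. It exists because $a=0$ for $G'=L$. If it is empty, we are done. Otherwise its last level belongs to $G$, because adding that level changed $a$. The preceding prefix has $a>\gamma$, and hence $b\le\gamma$. Adding a level of $G$ does not change the event of hitting $G'$ and missing $G$. Both parts of $\Delta(G,G')$ are therefore at most $\gamma$. □

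The second lemma shows that similar sequences remain similar when a specified level is removed from the menu. Its bound does not depend on the number of attributes.

**Lemma A.2.** *Take $s,s',\gamma$ as in Lemma A.1, and write $\Phi(X)=(F_s(X),F_{s'}(X))$. Let $2\gamma\le\beta<1$, and let $j$ be light with $p_j\le\sqrt\beta/10$. If a set $\mathcal E$ of pairs satisfies $\Pr(\Phi(D)\in\mathcal E)\le\beta$, then*
$$\Pr\big(\Phi(D\setminus\{j\})\in\mathcal E\mid j\in D\big)\le7\sqrt\beta.$$

**Proof.** Let $j\in L_l$. This attribute has minimal overlap, so $S(L)=0$. Let $H$ and $H'$ be the shortest prefixes of $s$ and $s'$ with $S(H),S(H')\le\beta$. Remove their last levels to obtain $H_0$ and $H'_0$. By Lemma A.1(a), $S(H_0\cup H'_0)\ge\beta/2$.

Let $x$ be the fraction of $L_l$ outside $H_0\cup H_0'$. Since $S(H_0\cup H'_0)\le x^k\le x^2$, we have $x\ge\sqrt{\beta/2}$.

Given $j\in D$, replace $j$ by a uniform level $j'\in L_l\setminus D$, and call the result $D^+$. It has the law of $D$ conditioned on $j\notin D$. Whatever the original set, $j'$ lies outside $H\cup H'$ with probability at least
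$$x-(k+2)/n_l\ge\sqrt{\beta/2}-2p_j\ge\sqrt\beta/2.$$
In that case, either $D^+$ misses one of $H,H'$, or $\Phi(D^+)=\Phi(D\setminus\{j\})$. Consequently,
$$\frac{\sqrt\beta}{2}\Pr\big(\Phi(D\setminus\{j\})\in\mathcal E\mid j\in D\big)\le\frac{S(H)+S(H')+\beta}{1-p_j}\le\frac{3\beta}{0.9}.\qquad□$$

**Proof of Lemma 7.** Let $s^*$ be optimal. By (F1), $\Pr(F_s(D)\ne F_{s^*}(D))\le4\alpha$, so Lemma A.1 applies with $\gamma=2k\sqrt\alpha$. Throughout, $\theta_0$ is sufficiently small in terms of $k$ and $\eta$.

*Step 1: Choosing the pivot.* Let $G_j$ and $K_j^*$ be the sets of levels preceding $j$ in $s$ and $s^*$, respectively. Then
$$\sum_j\Pr(j\in D,\ D\text{ hits exactly one of }G_j,K^*_j)=2\Pr(F_s(D)\ne F_{s^*}(D))\le8\alpha.$$
Because $\alpha>0$, we have $p(L)\ge\lambda>2\eta$. The intervals $[p(G_j),p(G_j)+p_j]$ cover $[\eta,2\eta]$, so those meeting it have total length at least $\eta$. One of the corresponding levels, $j_0$, therefore satisfies
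$$\Pr(D\text{ hits exactly one of }B,B^*\mid j_0\in D)\le8\alpha/\eta,\tag{4}$$
where $B=G_{j_0}$ and $B^*=K^*_{j_0}$. This choice gives (a).

*Step 2: Few levels are on the wrong side.* Suppose $X$ and $X'$ do not contain $j_0$, and $p(X)\le3\eta$. We claim that
$$\Pr(\text{miss }X,\text{ hit }X'\mid j_0\in D)\ge\tfrac12\big(1-\exp(-p(X'\setminus X)/k)\big).\tag{5}$$
The levels of $X$ are light, so by (F4) they are all missed with conditional probability at least $1-3\eta\ge1/2$. Condition also on this event and on the owner of $j_0$. Attributes remain independent. A fixed other alternative owns a level of $(X'\setminus X)\cap L_l$ with probability at least $p((X'\setminus X)\cap L_l)/k$. This proves (5).

Taking $(X,X')=(B,B^*)$ in (5) and using (4) gives $p(B^*\setminus B)\le32k\alpha/\eta\le\eta$. Thus $p(B^*)\le3\eta$, and we may exchange the two sets. The symmetric difference $J=B\triangle B^*$ consists of light levels and satisfies
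$$p(J)\le64k\alpha/\eta.\tag{6}$$

*Step 3: Moving these levels.* For each $j\in J$, use Lemma A.1(b) to choose a prefix $G_j^*$ of $s^*$ and a prefix $K_j$ of $s$ with
$$\Delta(G_j,G_j^*)\le2\gamma,\qquad\Delta(K_j,K_j^*)\le2\gamma.$$
We adjust $G^*_j$ in two cases:

- If $j\in B$ and $G_j^*$ is longer than $B^*$, shorten it to $B^*$. Here $G_j\subseteq B$.
- If $j\in B^*$ and $G_j^*$ is shorter than $B^*\cup\{j_0\}$, lengthen it to that prefix. Here $G_j\supseteq B\cup\{j_0\}$.

In both cases, a new discrepancy between hitting $G_j$ and hitting $G_j^*$ can arise only when $D$ hits $J$. After the adjustment, therefore, $\Delta(G_j,G_j^*)\le2\gamma+p(J)$.

Form $\tilde s$ from $s^*$ by moving every $j\in J$ to the gap immediately after $G_j^*$, breaking ties arbitrarily. The levels preceding $j_0$ in $\tilde s$ are exactly those of $B$.

Let $s_j^*$ be the sequence in which only $j$ is moved. On a menu with $|D\cap J|\le1$, the change in cost from $s^*$ to $\tilde s$ is the sum of the changes from $s^*$ to the $s_j^*$. On any other menu, the discrepancy is at most $1+|D\cap J|\le3\binom{|D\cap J|}2$. By (F4),
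$$\mathrm{err}(\tilde s)-\mathrm{opt}\le\sum_{j\in J}\big(\mathrm{err}(s_j^*)-\mathrm{opt}\big)+\tfrac32p(J)^2.\tag{7}$$

*Step 4: Comparing each move with its reverse.* Form $s_j$ from $s$ by moving $j$ to the gap after $K_j$. Let $\mathcal E$ be the set of pairs $(a,a')$ for which $a\ne a'$ or $a\in(G_j\triangle G_j^*)\cup(K_j\triangle K_j^*)$. Define $\Phi$ using $s$ and $s^*$. A set hits a prefix exactly when its first level belongs to that prefix. Hence
$$\Pr(\Phi(D)\in\mathcal E)\le4\alpha+4\gamma+p(J)\le\beta,\qquad\text{where }\beta=9k\sqrt\alpha.$$
By (6), the hypotheses of Lemma A.2 hold when $\theta_0$ is small.

Suppose $j\in D$ and $\Phi(D\setminus\{j\})=(a,a)\notin\mathcal E$. Each of $s,s^*,s_j,s_j^*$ is then decided by $a$ or by $j$. These two levels have the same order in $s$ and $s_j^*$, and the same order in $s^*$ and $s_j$. The changes in cost from $s^*$ to $s_j^*$ and from $s$ to $s_j$ therefore cancel.

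Both changes vanish if $j\notin D$, and their sum is never more than two. By Lemma A.2,
$$\big(\mathrm{err}(s_j^*)-\mathrm{opt}\big)+\big(\mathrm{err}(s_j)-\mathrm{err}(s)\big)\le14p_j\sqrt\beta.$$
The second difference is at least $-\kappa$. Substituting into (7) and using (6),
$$\mathrm{err}(\tilde s)-\mathrm{opt}\le n\kappa+14p(J)\sqrt\beta+\tfrac32p(J)^2\le n\kappa+C_0\alpha^{5/4}.\qquad□$$

**Proof of Theorem 2.** First consider a response model whose statistics are available with tolerance $\xi=(\delta/n)^{C_1}$, for a sufficiently large constant $C_1$. Each $S(H)$ is computable from the design. When $S(H)\ge\delta$, residual statistics are thus available with tolerance $\xi/\delta$.

Take $C_1$ large enough that $\xi\le\kappa/8$, Lemma 5 applies, and the additive term in Lemma 6 is at most $\kappa$. Each accepted step reduces the true error by at least $\kappa/4$, so the running time is polynomial. Let $s$ be the output, and put $E_s=\mathrm{err}(s)$. No candidate improves on it by more than $\kappa$.

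We construct prefixes $H_0=\emptyset,H_1,\dots$ of $s$. Write
$$S_i=S(H_i),\qquad\alpha_i=\mathrm{err}_{H_i}(s),\qquad R_i=S_i(\alpha_i-\mathrm{opt}_{H_i}),$$
with $R_i=0$ if $S_i=0$. Note that $S_i\alpha_i\le E_s$.

Stop if $S_i<\delta$, $\alpha_i=0$, or $\alpha_i>\theta$. Otherwise apply Lemma 7 in the residual problem, with $\kappa/S_i$ in place of $\kappa$. Obtain $H_{i+1}$ by adding its block $B_i$ and its pivot to $H_i$. The process stops at an index $T\le n$. By (F2) and Lemma 7(a),
$$S_{i+1}\le\exp(-\eta/k)\,S_i.\tag{8}$$

For sequences that begin with $B_i$ and then the pivot, the residual error is a sum of three terms. The first depends only on the order of $B_i$, the second is the fixed contribution of the pivot, and the third depends only on the order of the remaining levels.

Let $b_i$ be the unconditional probability that $s$ errs and is decided by a level of $B_i$. The algorithm rejected the candidate that reorders $B_i$. By Lemma 6, no ordering of that block can improve $s$ by more than $\epsilon b_i+2\kappa$. No ordering of the remaining levels can improve it by more than $R_{i+1}$. Lemma 7(b) now gives
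$$R_i\le R_{i+1}+\epsilon b_i+C_0S_i\alpha_i^{5/4}+(n+2)\kappa.\tag{9}$$

The blocks are disjoint, so $\sum_i b_i\le E_s$. For $i<T$,
$$S_i\alpha_i^{5/4}\le\begin{cases}E_s(E_s/S_i)^{1/4}&\text{if }S_i\ge E_s/\theta,\\ S_i\theta^{5/4}&\text{if }S_i<E_s/\theta.\end{cases}$$
By (8), each case is dominated by a geometric series with largest term $E_s\theta^{1/4}$. Condition (2) yields $C_0\sum_{i<T}S_i\alpha_i^{5/4}\le\epsilon E_s$.

If the process stops because $S_T<\delta$ or $\alpha_T=0$, then $R_T\le\delta$. Otherwise $\alpha_T>\theta$, and rejection of the candidate that reorders $L\setminus H_T$ gives
$$R_T\le S_T\epsilon\theta+\kappa\le\epsilon E_s+\kappa.$$
Summing (9) and using $(n+1)^2\kappa=\delta$, we conclude that
$$E_s-\mathrm{opt}=R_0\le3\epsilon E_s+2\delta.\tag{10}$$

It remains to return to the data. The algorithm requests only the statistics in the proof of Theorem 1, restricted to events that $D$ misses a set $H$, and the weights in Lemma 6. This family has $\ln|\mathcal G|=O(n\log n)$. Lemma 2 and (10) prove (a), after rescaling $\epsilon$ and $\delta$ by constants.

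For complete data, all statistics are exact. Taking $\delta=\epsilon/N$ gives $q(s)\le(1+\epsilon)q^*+\epsilon$. Costs are integers, so $q(s)=0$ if $q^*=0$, and $q(s)\le(1+2\epsilon)q^*$ otherwise. Rescaling $\epsilon$ proves (b). □

**Proof of Theorem 3.** Let $x\in\{\pm1\}^{t-1}$ be uniform. Let $b$ equal $\prod_{l\in I}x_l$, flipped with probability $1/4$, where $|I|=d$.

Construct a pair of alternatives as follows. For $l<t$, tie attribute $l$ if $x_l=1$, and otherwise assign its two levels in random order. Draw attribute $t$ from the design. If it is tied, choose an alternative at random. Otherwise choose the owner of its first level if $b=1$, and the owner of its second level if $b=-1$. The menus have the required distribution.

A sequence orders the attributes by the first appearance of their levels. Let $Q$ be the set of attributes preceding $t$. Menus not decided by attribute $t$ contribute nothing to the correlation between the prediction and the answer, each coded as $\pm1$. The other menus contribute $\pm2^{-|Q|-2}$ if $I\subseteq Q$, and zero otherwise.

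The error is a constant minus half this correlation. Hence every sequence with $Q\ne I$ has error at least $\mathrm{opt}+2^{-d-4}$.

Set $\epsilon=2^{-d-6}$. Take $N$ large enough for the assumed algorithm, and also at least a sufficiently large multiple of $\epsilon^{-2}n\log n$. With high probability, all $n!$ empirical error rates are within $\epsilon$ of their expectations. The returned sequence then has error at most $\mathrm{opt}+3\epsilon$, so its set $Q$ equals $I$. □
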